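\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fiso}{\mathcal{F}_{\mathtt{ISO}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\coef}{\mathrm{coef}}

\title{When Criteria Move Together:\\ Learning Every Monotone Preference Without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

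\begin{document}
\maketitle

\begin{abstract}
An evaluator turns scores on $d$ criteria into an overall score. Assuming only that this mapping is coordinate-wise non-decreasing protects against model mismatch, but the standard guarantees then require a number of evaluations that is exponential in $d$. We show that positive correlation among the criteria removes this cost, with no further assumption on the evaluator. Suppose the criteria follow a Gaussian copula, and define the effective number of criteria $D$ as the inverse of the smallest variance of a weighted average of their normal scores. If all correlations are at least $r>0$, then $D\le 1/r$ for every $d$. We prove that every monotone preference function can be learned to squared error $\eps$ from $(\log d)^{\widetilde O(D/\eps^2)}$ evaluations, by a convex program. For $D\ge2$ and $(\log d)^2\le N\le d$, the worst-case minimax risk from $N$ evaluations is $\sqrt{D/\tau}$ up to a factor of $\log\tau$, where $\tau=\log N/\log\log d$. Conversely, every continuous design with non-negative correlations requires $\exp(\Omega(\sqrt D))$ evaluations. For continuous scores our algorithm needs no knowledge of the design. For ordinal scores it uses the design, and we prove that this is necessary. The main tool is a sparse approximation theorem for functions of a Gaussian vector with arbitrary correlations.
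\end{abstract}

\section{Introduction}\label{sec:intro}

A clinician reads a long symptom questionnaire and assigns a level of risk. An LLM grades an answer on every item of a rubric and then gives it an overall mark. In both cases we would like to learn the \emph{preference function}, which takes the criteria scores to the overall score. It tells us what the evaluator rewards and lets us flag assessments that depart from common practice.

\citet{kitch} argue that one should assume only that this function is isotonic, meaning non-decreasing in each criterion. They prove that linear and generalized additive models can be off by a constant. They also give an estimator that learns every isotonic function from $N$ evaluations at the rate $N^{-1/d}$, up to logarithmic factors and a constant that depends on the number of criteria $d$ and on the design. This rate is close to one until $N$ is exponential in $d$. A practitioner with many criteria therefore seems forced back to a model that may be wrong. Our question is: \textit{With many criteria, can we learn every monotone preference function from few evaluations?}

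\medskip
\noindent\textbf{Our approach.} We leave the evaluator unrestricted and look at the items being evaluated. The usual lower bounds take the criteria to be independent, but real ratings tend to be positively correlated \citep{thorndike}. We describe the dependence by a Gaussian copula with an arbitrary correlation matrix, and summarize it by one number, the \emph{effective number of criteria} $D$. It equals $d$ for independent criteria and is at most $1/r$ when all correlations are at least $r>0$. We find that $D$ governs the difficulty of learning, while $d$ enters only through $\log\log d$.

\medskip
\noindent\textbf{Our contributions:}

\medskip
\underline{\textit{Limits on learning.}} We first determine what correlation cannot do.
\begin{itemize}
\item \textit{One composite score}. Replacing the criteria by a natural weighted average has worst-case squared error exactly $\arccos(1/D)/(2\pi)$ (Proposition~\ref{prop:composite}).
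\item \textit{Lower bounds on the sample size}. Every continuous design with non-negative correlations needs $\exp(\Omega(\sqrt D))$ evaluations (Proposition~\ref{prop:every}). For $D\ge2$, small $\eps$ and large $d$, some designs need $(\log d)^{\widetilde\Omega(D/\eps^2)}$ evaluations to reach error $\eps$ (Theorem~\ref{thm:lower}). Tildes hide powers of $\log(D/\eps)$.
\item \textit{Ordinal scores}. With binary scores and an unknown design, polynomially many evaluations in $d$ can be necessary (Proposition~\ref{prop:unknown}).
\end{itemize}

\underline{\textit{Algorithmic solution.}} We then nearly match the second of these sample size bounds.
\begin{itemize}
\item \textit{Main theorem}. An $\ell_1$-constrained polynomial regression learns every isotonic function to error $\eps$ from $(\log d)^{\widetilde O(D/\eps^2)}$ evaluations (Theorem~\ref{thm:main}). Any fixed positive correlation thus lowers the sample size from $\exp(\Omega(\sqrt d))$ to a power of $\log d$.
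\item \textit{A sharp threshold}. For fixed $D\ge 2$, uniformly consistent learning is possible if and only if $N$ grows faster than every power of $\log d$ (Corollary~\ref{cor:rate}).
\item \textit{Structure of preferences}. When $D$ is bounded and scores are continuous, every monotone evaluator is close to one who reads only polylogarithmically many criteria (Corollary~\ref{cor:junta}). This follows from an approximation theorem that holds for every correlation matrix (Theorem~\ref{thm:sparse}).
\end{itemize}

\section{Related work}\label{sec:related}

For fixed $d\ge2$ and a design density bounded above and below, the minimax rate of isotonic regression is $N^{-1/d}$ up to logarithmic factors \citep{han,deng}. \citet{kitch} adapt the upper bound to discrete scores. \citet{henzi} express the belief that positive dependence leaves such rates unchanged, though it may help in finite samples. We quantify that help when $d$ is large.

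Under product distributions, learning monotone functions to constant accuracy takes $\exp(\Theta(\sqrt d))$ samples, up to logarithmic factors in the exponent \citep{bshouty,blum,harms}. Smaller sample sizes have been obtained by restricting the function, for example to a sparse multi-index model \citep{gamarnik} or to a bounded total influence \citep{biau}. Our guarantees cover the whole isotonic class.

In psychology, it has long been argued that the choice of weights matters little when predictors are positively correlated \citep{wilks}, and that linear models approximate monotone judgments well \citep{dawes}. Proposition~\ref{prop:composite} gives an exact worst-case counterpart to these arguments.

Our starting point comes from the study of threshold phenomena. By the Margulis--Russo formula, a monotone function of independent $p$-biased bits has bounded total influence for most $p$. It is then close to a function of few bits \citep{friedgut}. The common factor in correlated criteria plays the role of $p$. Continuous versions of Friedgut's theorem are known for product measures \citep{austin,bouyrie}, and \citet{de} prove a sparsification theorem for suprema of correlated Gaussians. We need general functions and general correlations. In that generality, the low-degree method of \citet{klivans}, combined with our Lemma~\ref{lem:smooth}, would use $d^{O(D/\eps^2)}$ samples. The work of this paper lies in replacing $d$ by $\log d$.

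To do so we prove an inequality of entropy--influence type \citep{fk}. The closest results are on the Boolean cube. There, \citet{gstw} bound Fourier entropy by influence times the logarithm of sensitivity, and \citet{kelman} obtain Fourier concentration with a $k\log k$ exponent like ours. We borrow the idea of repeatedly splitting the variables and applying hypercontractivity from \citet{kelman} and from proofs of the Bohnenblust--Hille inequality \citep{bayart}, which \citet{eskenazis} use to learn from logarithmically many samples. Correlated criteria have no orthogonal basis of monomials, so we replace Fourier entropy by a quantity modeled on the relative entropy of entanglement \citep{vedral}. Learning by $\ell_1$-constrained polynomial regression appears in \citet{gkk}.

\section{Model overview}\label{sec:model}

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

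\subsection{Learning preference functions}
Let $\Fiso$ be the set of Borel functions $f:\R^d\to[0,1]$ that are non-decreasing in each coordinate. We observe $N$ independent and identically distributed pairs with
\[
x^{(j)}\sim P,\qquad y^{(j)}=f(x^{(j)})+w^{(j)},\qquad f\in\Fiso .
\]
We call $x$ a profile and $P$ the design. The risk of an estimator is $R(\widehat f,f)=\E\|\widehat f-f\|_{L_2(P)}^2$. Our upper bounds need only $\E[w\mid x]=0$ and $\E[w^2\mid x]\le1$. Our lower bounds hold for any noise that is independent of $x$, including no noise. For definiteness, define the minimax risk with standard normal noise:
\[
R^*_N(P)=\inf_{\widehat f}\sup_{f\in\Fiso}R(\widehat f,f).
\]
The estimator in this infimum may depend on $P$.

\subsection{Correlated criteria}
We assume that $P$ is a \emph{Gaussian copula design}:
\[
x=\psi(G)=(\psi_1(G_1),\dots,\psi_d(G_d)),\qquad G\sim\mathcal N(0,\Sigma),
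\]
where each $\psi_i$ is non-decreasing and $\Sigma$ is any correlation matrix, possibly singular. We call the scores \emph{continuous} if every $\psi_i$ is strictly increasing \citep{liu}. Step functions $\psi_i$ with values in $[m]=\{1,\dots,m\}$ give the usual model for \emph{ordinal} ratings \citep{olsson}. The uniform design on $[m]^d$ is a special case with $\Sigma=\Id$.

The \emph{effective number of criteria} is
\[
D(\Sigma)=\Big(\min\Big\{\nu^\top\Sigma\nu:\ \nu\ge0,\ \textstyle\sum_i\nu_i=1\Big\}\Big)^{-1}\ \ge 1 ,
\]
and we assume it is finite. For a similarity matrix, this quantity is the maximum diversity of \citet{leinster}. If all correlations equal $r$, then $D(\Sigma)=d/(1+(d-1)r)$. If the criteria form $s$ groups, with correlations at least $r$ within groups and non-negative across groups, then $D(\Sigma)\le s/r$.

Let $\nu$ attain the minimum and write $D=D(\Sigma)$. The \emph{composite score} $Z=\sqrt D\,\nu^\top G$ is standard normal. Optimality of $\nu$ gives $(\Sigma\nu)_i\ge1/D$, with equality when $\nu_i>0$. Regressing $G$ on $Z$ therefore yields
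\begin{equation}\label{eq:factor}
G=Zb+\xi,\qquad b_i\ge D^{-1/2},\qquad \mathrm{Var}(\xi_i)=1-b_i^2,
\end{equation}
where $b=\sqrt D\,\Sigma\nu$ and $\xi$ is independent of $Z$. The coordinates of $\xi$ may be strongly dependent.

\section{Limits on learning with correlated criteria}\label{sec:limits}

We consider four obstacles in turn. Full proofs are in Appendix~\ref{app:limits}.

\subsection{Using one composite score}
The simplest way to exploit correlation is to regress on $Z$ alone. For continuous scores, this fits a generalized additive model whose weights do not depend on the evaluator. \textit{How much can it miss?}

\begin{proposition}\label{prop:composite}
For continuous scores,
\[
\sup_{f\in\Fiso}\ \inf_{u\text{ non-decreasing}}\E\big(f(x)-u(Z)\big)^2=\frac{\arccos(1/D(\Sigma))}{2\pi}.
\]
\end{proposition}

Model mismatch is thus mild when $D$ is close to $1$. At $D=2$ the error is already $1/6$, compared with $1/4$ for a constant prediction, and more data cannot reduce it.

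\textit{Proof sketch}: Each level set of $f$ is a threshold on $Z$ whose location is a Lipschitz function of $\xi$. Gaussian isoperimetry shows that a cutoff on one criterion is the worst case.\qed

\subsection{Many effective criteria}
The next result shows that a large value of $D$ is an obstacle for each individual design.

\begin{proposition}\label{prop:every}
Suppose that $\Sigma$ has non-negative entries and that each $x_i$ determines whether $G_i>0$, as it does for continuous scores. If $N\le c\exp(c\sqrt{D(\Sigma)})$, then $R_N^*(P)\ge c$.
\end{proposition}

\textit{Proof sketch}: Sampling from $\nu$ yields about $D/8$ weakly correlated criteria. On these we use the random monotone formula of \citet{talagrand}.\qed

\subsection{Few effective criteria}
Let $\mathcal R(N,d,D)$ be the supremum of $R_N^*(P)$ over Gaussian copula designs with $d$ criteria and $D(\Sigma)\le D$. We measure the sample size by
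\[
\tau=\frac{\log N}{\log\log d},\qquad\text{so that}\qquad N=(\log d)^{\tau}.
\]

\begin{theorem}\label{thm:lower}
Let $D\ge2$, $d\ge C$ and $(\log d)^2\le N\le d$. Then
\[
\mathcal R(N,d,D)\ge c\min\Big\{1,\ \frac{1}{\log\tau}\sqrt{\frac D\tau}\Big\}.
\]
\end{theorem}

No fixed power of $\log d$ therefore suffices for every accuracy.

\textit{Proof sketch}: With $d$ criteria we can encode every direction in a space of dimension about $\log d$. Any function on that space with a small enough Lipschitz constant then defines a monotone preference. We use a random polynomial, whose value at a new point is nearly independent of its values at the sample.\qed

\subsection{Ordinal scores with an unknown design}
Continuous scores reveal the latent variables approximately through their ranks. Coarse scores do not, and this has a cost.

\begin{proposition}\label{prop:unknown}
Let $d\to\infty$ and $N\le d^{1/100}$. For any estimator that does not depend on $P$, there are a design with binary scores and $D(\Sigma)\le4$, and a function $f\in\Fiso$, such that $R(\widehat f,f)\ge 1/12-o(1)$.
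\end{proposition}

For this reason we assume a known design when scores are ordinal. This is information about profiles only, and it involves no overall scores.

\textit{Proof sketch}: The criteria are rare flags in two hidden groups. A new profile raises flags that never appeared in training, so the learner cannot tell which group they come from.\qed

\section{Our algorithm and theoretical guarantees}\label{sec:algorithm}

We assume $d\ge16$, so that $\log\log d\ge1$. Smaller $d$ is covered by repeating criteria, which does not change $D(\Sigma)$. For a polynomial $p$ in $d$ variables, $\|p\|_{\coef}$ denotes the sum of the absolute values of its coefficients.

\subsection{Overview of our algorithm}
Algorithm~\ref{alg:main} moves the scores to the Gaussian scale and fits a polynomial under a budget on its coefficients. The constant $C_0$ is the one in Theorem~\ref{thm:sparse}.

\begin{algorithm}[ht]
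\caption{Constrained polynomial regression on normal scores}\label{alg:main}
\begin{algorithmic}[1]
\Require $N$ evaluations and a degree $k\ge2$
\State Set $n=\lfloor N/2\rfloor$ and $B=(\log d)^{C_0k\log k}$.
\If{the scores are continuous}
\State For a profile $x$, set $V_i(x)=\Phi^{-1}\Big(\dfrac{1+\#\{j\le n: x_i^{(j)}<x_i\}}{n+2}\Big)$. \Comment{ranks}
\Else
\State For a profile $x$, let $V(x)$ be a fresh draw of $G$ given $\psi(G)=x$. \Comment{imputation}
\EndIf
\State Let $\widehat p$ minimize $\sum_{j=n+1}^{2n}\big(y^{(j)}-p(V(x^{(j)}))\big)^2$ subject to $\deg p\le k$ and $\|p\|_{\coef}\le B$.
\State \Return $\widehat f(x)=\widehat p(V(x))$, truncated to $[0,1]$ and averaged over any draw of $V(x)$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Normal scores.} The rank version uses nothing about $P$. The imputation version uses $\Sigma$ and $\psi$, and samples a Gaussian vector restricted to a box.

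\medskip
\noindent\textbf{Fitting.} The fit is a convex quadratic program with at most $(d+1)^k$ coefficients. For a fixed accuracy and fixed $D$, its size is polynomial in $d$.

\medskip
\noindent\textbf{Cross-validation.} The output can be added to the candidates in the hold-out step of \citet{kitch}. Under their Gaussian noise, the oracle inequality they use \citep{vaart} preserves their guarantees up to constants and adds ours.

\subsection{Theoretical guarantees}
Our main result holds for every correlation matrix and every isotonic function. Full proofs for this section are in Appendix~\ref{app:algorithm}.

\begin{theorem}\label{thm:main}
Let $P$ be a Gaussian copula design. Assume that the scores are continuous or that $\Sigma$ and $\psi$ are known. For every integer $k\ge2$ and every $N\ge(\log d)^{Ck\log k}$, Algorithm~\ref{alg:main} satisfies
\[
\sup_{f\in\Fiso}R(\widehat f,f)\le C\sqrt{\frac{D(\Sigma)}{k}} .
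\]
\end{theorem}

Taking $k$ of order $D/\eps^2$ gives the sample size stated in the introduction. One can instead take $k$ as large as $N$ allows, which requires no knowledge of $D$. Combined with Theorem~\ref{thm:lower}, this determines the minimax risk up to a factor of $\log\tau$.

\begin{corollary}\label{cor:rate}
For all $D\ge1$ and $\tau\ge2$, we have $\mathcal R(N,d,D)\le C\sqrt{D\log\tau/\tau}$. In particular, under the conditions of Theorem~\ref{thm:lower} and for $\tau\ge D$,
\[
\frac{c}{\log\tau}\sqrt{\frac D\tau}\ \le\ \mathcal R(N,d,D)\ \le\ C\sqrt{\log\tau}\,\sqrt{\frac D\tau}.
\]
For fixed $D\ge2$ and $d\to\infty$, we have $\mathcal R(N,d,D)\to0$ if and only if $\log N/\log\log d\to\infty$.
\end{corollary}

The convergence in $N$ is slow, and the lower bound shows that it must be when $d$ is large. For fixed $d$ and large $N$, the classical rate $N^{-1/d}$ is better wherever it applies. The gain here is in the dependence on $d$, and it comes from the following theorem, which does not involve monotonicity.

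\begin{theorem}\label{thm:sparse}
There is a universal constant $C_0$ with the following property. Let $G\sim\mathcal N(0,\Sigma)$ for any $d\times d$ correlation matrix $\Sigma$. Let $h:\R^d\to[0,1]$ have a bounded continuous gradient, and set $I=\E\|\nabla h(G)\|_1^2$. For every integer $k\ge2$ there is a polynomial $p$ with
\[
\deg p\le k,\qquad \|p\|_{\coef}\le(\log d)^{C_0k\log k},\qquad \E\big(h(G)-p(G)\big)^2\le\frac{24(I+1)}k .
\]
\end{theorem}

\textit{Proof sketch of Theorems~\ref{thm:main} and~\ref{thm:sparse}}: Raising $Z$ raises every criterion, while $f$ can rise by at most one in total. After smoothing, this bounds the sum of all partial derivatives of $f$ in terms of $D$. Theorem~\ref{thm:sparse} then supplies a good polynomial within the budget $B$, and a standard argument bounds the estimation error.

To prove Theorem~\ref{thm:sparse}, we define an entropy that measures how widely a function is spread over monomials. We write the Gaussian vector as a sum of two independent halves and freeze one. The entropy is at most twice the average entropy after freezing, plus $O(I\log\log d)$. After $O(\log k)$ halvings the function is nearly linear, and its entropy is controlled by the $\ell_1$ norm of its gradient.\qed

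\medskip
The same approximation shows that few criteria are needed to describe any evaluator.

\begin{corollary}\label{cor:junta}
For every $f\in\Fiso$ and every integer $k\ge2$, there is a set $J$ of at most $(\log d)^{Ck\log k}$ criteria such that $\E\big(f(x)-\E[f(x)\mid G_J]\big)^2\le C\sqrt{D(\Sigma)/k}$. For continuous scores, conditioning on $G_J$ is the same as conditioning on $x_J$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
Monotonicity alone is enough to learn preferences over many criteria, provided that the criteria move together. Under a Gaussian copula, the logarithm of the required sample size is controlled by the effective number of criteria and by $\log\log d$. We have not optimized constants, and we make no claim about performance at the sample sizes of particular datasets. Three questions remain.
\begin{itemize}
\item \textit{Exact rates}. The bounds in Corollary~\ref{cor:rate} differ by a factor of $(\log\tau)^{3/2}$. We also do not know the sharp rate for $N\gg d$, or for each individual $\Sigma$.
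\item \textit{Ordinal scores without rare categories}. Proposition~\ref{prop:unknown} relies on rare flags. Is knowledge of the design still needed when every rating is reasonably common?
\item \textit{Other forms of dependence}. Our halving step uses the Gaussian distribution. Which other models of dependence lift the curse?
\end{itemize}

\appendix
\bigskip
\noindent\textbf{\Large Appendices}

\section{Supplementary material for Section~\ref{sec:limits}}\label{app:limits}

We use Dudley's entropy bound and two forms of Gaussian concentration \citep{blm}. If $T$ is a $K$-Lipschitz function of a standard Gaussian vector, then each tail of $T$ beyond distance $t$ from its mean has probability at most $e^{-t^2/(2K^2)}$. Each tail beyond distance $t$ from its median has probability at most $\Phi(-t/K)$. In lower bounds, we may assume that estimators take values in $[0,1]$.

\subsection{Proof of Proposition~\ref{prop:composite}}
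Write $\widetilde f=f\circ\psi$, $D=D(\Sigma)$ and $K=\sqrt{D-1}$. If $K=0$, then $\xi=0$ in \eqref{eq:factor} and both sides vanish, so assume $K>0$. The function $u(z)=\E\widetilde f(zb+\xi)$ is non-decreasing. Since $u(Z)=\E[\widetilde f(G)\mid Z]$, it attains the infimum.

The resulting error is a convex function of $\widetilde f=\int_0^1\ind\{\widetilde f>s\}\,ds$. It therefore suffices to bound it for the indicator of an upward closed set $A\ne\emptyset,\R^d$. Define $T(\xi)=\inf\{z:zb+\xi\in A\}$, which is finite. Upward closure gives
\[
|T(\xi)-T(\xi')|\le\max_i|\xi_i-\xi_i'|/b_i .
\]
Each $\xi_i/b_i$ has variance $b_i^{-2}-1\le K^2$. Hence $T$ is a $K$-Lipschitz function of a standard Gaussian vector.

For almost every $z$ we have $u(z)=\Prob(T<z)$. Let $t_0$ be a median of $T$ and let $\omega(t)=\Phi(t/K)\Phi(-t/K)$. Concentration gives $u(z)(1-u(z))\le\omega(z-t_0)$ almost everywhere. Both $\omega$ and $\varphi$ are even and decreasing on $[0,\infty)$, so the error is
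\[
\int u(1-u)\varphi\le\int\omega(z-t_0)\varphi(z)\,dz\le\int\omega\varphi .
\]
Now take $i$ with $\nu_i>0$ and $A=\{G_i>0\}$. Then $T=-\xi_i/b_i\sim\mathcal N(0,K^2)$, and equality holds. In this case the error is half the probability that $G_i$ changes sign when $\xi$ is resampled. The two copies have correlation $b_i^2=1/D$, so that probability is $\arccos(1/D)/\pi$.\qed

\subsection{Proof of Proposition~\ref{prop:every}}
By decreasing $c$, we may assume that $D=D(\Sigma)$ is large. Let $n=\lfloor D/8\rfloor$ and draw indices $i_1,\dots,i_{2n}$ independently from $\nu$. Each row sum $\sum_{t\ne s}\Sigma_{i_si_t}$ is non-negative with mean $(2n-1)/D\le1/4$. For some outcome, at least $n$ row sums are therefore at most $1/2$. The corresponding indices are distinct, since a repeat would contribute $1$. We obtain a set $S$ of $n$ criteria whose correlation matrix has row sums, and hence operator norm, at most $3/2$.

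For a test profile, let $A=\{i\in S:G_i>0\}$. The indicators of $G_i>0$ and $G_j>0$ have covariance $\arcsin(\Sigma_{ij})/(2\pi)\le\Sigma_{ij}/4$. Thus $\mathrm{Var}|A|\le3n/8$, and $\big||A|-n/2\big|\le\sqrt n$ with probability at least $5/8$.

Let $r=\lfloor\sqrt n\rfloor$. Draw $2^r$ independent uniform $r$-subsets $J_t\subseteq S$ and independent fair bits $\beta_t$, and set
\[
f(x)=\max_t\ \beta_t\,\ind\{G_i>0\text{ for all }i\in J_t\}.
\]
By assumption, this is an isotonic function of $x$. When $\big||A|-n/2\big|\le\sqrt n$,
\[
\Prob(J_t\subseteq A\mid A)=\prod_{j<r}\frac{|A|-j}{n-j}\in[c2^{-r},C2^{-r}].
\]
So with probability at least a constant $c'>0$, the test profile satisfies exactly one term $t$.

For a fixed $r$-subset $J\subseteq S$, the sum $\sum_{i\in J}\max(-G_i,0)$ has mean $r/\sqrt{2\pi}$. It is a $\sqrt{3r/2}$-Lipschitz function of a standard Gaussian vector, so it vanishes with probability at most $e^{-r/(6\pi)}$. If $N\le\frac12e^{r/(6\pi)}$, then with conditional probability at least $1/2$ no training profile satisfies term $t$. In that case the test value $\beta_t$ is a fair bit independent of the data. The average risk is at least $c'/8$.\qed

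\subsection{Proof of Theorem~\ref{thm:lower}}
Let $n=\lfloor\log_5d\rfloor$ and $k=\lceil e^{16}\tau\log\tau\rceil$. We use the following estimate, which is proved at the end of this subsection.

\begin{lemma}\label{lem:moment}
For independent uniform unit vectors $u,u'\in\R^n$, we have $N\,\E\langle u,u'\rangle^{2k}\le1/256$.
\end{lemma}

\noindent\textbf{The design.} The unit sphere of $\R^n$ has a $1/2$-net of size at most $5^n\le d$. Let $a_1,\dots,a_d$ be unit vectors that include such a net. For independent standard Gaussians $z\in\R$ and $g\in\R^n$, set
\[
x_i=G_i=D^{-1/2}z+\sqrt{1-1/D}\,\langle a_i,g\rangle .
\]
Every weighted average of the $G_i$ has variance at least $1/D$, so $D(\Sigma)\le D$. If $x(z,g)\le x(z',g')$ in every coordinate, then
\[
z'-z\ge\sqrt{D-1}\,\max_i\langle a_i,g-g'\rangle\ge K\|g-g'\|_2,\qquad K=\tfrac12\sqrt{D-1}.
\]
In particular, $x$ determines $(z,g)$. Moreover, for any $K$-Lipschitz $T$, the function $\ind\{z\ge T(g)\}$ is isotonic on the support of $P$. Taking the upward closure extends it to a member of $\Fiso$.

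\medskip
\noindent\textbf{The prior.} Let $\Gamma\in(\R^n)^{\otimes k}$ have independent standard normal entries, and define $H(u)=\langle\Gamma,u^{\otimes k}\rangle$ on the sphere. Let $\overline H$ be $H$ truncated to $[-1,1]$. For a small constant $c_1\le1$, set $T(0)=0$ and
\[
T(g)=\eps\min\Big\{1,\frac{2\|g\|_2}{\sqrt n}\Big\}\,\overline H\Big(\frac g{\|g\|_2}\Big),\qquad \eps=\min\Big\{1,\ c_1\sqrt{\frac D{k\log k}}\Big\}.
\]
Let $M$ be the supremum of the directional derivative $\partial_vH(u)$ over orthonormal pairs $(u,v)$. Bounding the radial and tangential derivatives separately shows that $T$ is Lipschitz with constant $2\eps(1+M)/\sqrt n$.

The Gaussian process $\partial_vH(u)$ has variance $k$. Its canonical distance is at most $k^2(\|u-u'\|_2+\|v-v'\|_2)$, so its covering number at scale $t\le\sqrt k$ is at most $(Ck^2/t)^{2n}$. Dudley's bound gives $\E M\le C\sqrt{nk\log k}$. The function $T$ is $K$-Lipschitz whenever $1+M\le\sqrt{nk\log k}/(6c_1)$. Since $M$ is $\sqrt k$-Lipschitz in $\Gamma$, for small $c_1$ we get
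\begin{equation}\label{eq:bad}
\Prob(T\text{ is not $K$-Lipschitz})\le k^{-1/(288c_1^2)} .
\end{equation}

\noindent\textbf{The Bayes risk.} Let $f=\ind\{z\ge T(g)\}$, whether or not it is isotonic. Reveal to the learner the values $H(u_j)$ at the training directions $u_j=g^{(j)}/\|g^{(j)}\|_2$. Together with the profiles, these determine the noiseless training labels.

At the test direction $u$, the conditional law of $H(u)$ is $\mathcal N(\mu,s^2)$ with $1-s^2=\|\Pi u^{\otimes k}\|^2$, where $\Pi$ projects onto the span of the $u_j^{\otimes k}$. The matrix $\E[u^{\otimes k}(u^{\otimes k})^\top]$ has squared Frobenius norm $\E\langle u,u'\rangle^{2k}$, and $\Pi$ has rank at most $N$. By Cauchy--Schwarz and Lemma~\ref{lem:moment},
\[
\E\mu^2=\E(1-s^2)\le\sqrt{N\,\E\langle u,u'\rangle^{2k}}\le1/16 .
\]
Hence $s^2\ge1/2$ and $|\mu|\le1$ with probability at least $1/2$. Independently, the test point has $\|g\|_2\ge\sqrt n/2$ and $|z|\le\eps/2$ with probability at least $\eps/6$. On these events the test value is $\ind\{H(u)\le z/\eps\}$, whose conditional variance is bounded below by a universal constant. The Bayes risk is thus at least $c_2\eps$, where $c_2$ does not depend on $c_1$.

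Since $\eps\ge c_1/k$, we can choose $c_1$ so that the probability in \eqref{eq:bad} is at most $c_2\eps/2$ for all $k\ge2$. The loss is at most one, so some isotonic $f$ has risk at least $c_2\eps/2$. The bound $k\log k\le C\tau\log^2\tau$ completes the proof.\qed

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
We have
\[
\E\langle u,u'\rangle^{2k}=\prod_{j<k}\frac{2j+1}{n+2j}\le\min\Big\{\Big(\frac{2k}n\Big)^k,\ \Big(1+\frac{2k}n\Big)^{-n/4}\Big\}.
\]
The second bound follows by bounding each factor by $\exp(-\frac{n-1}{n+2j})$ and comparing the sum with an integral. For large $d$ we have $N\ge256$, so it suffices to bound the moment by $N^{-2}$.

If $k\le\sqrt n/2$, the first bound is at most $n^{-k/2}\le(\log d)^{-k/4}\le N^{-2}$. Otherwise, for large $d$ we have $\log\tau\ge\frac14\log\log d$, and so $4k\ge e^{16}\log N$. Also $n\ge\frac12\log N$, because $N\le d$. As $t\log(1+2k/t)$ increases in $t$,
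\[
\frac n4\log\Big(1+\frac{2k}n\Big)\ge\frac{\log N}8\log(1+e^{16})\ge2\log N.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unknown}}
Give each criterion an independent uniform group label $s_i\in\{1,2\}$. To generate a profile, draw centered jointly Gaussian $Y_1,Y_2$ with variances $1/2$ and covariance $1/4$, and independent $\zeta_i\sim\mathcal N(0,1/2)$. With $t=\sqrt{\log d}$, set
\[
G_i=Y_{s_i}+\zeta_i,\qquad x_i=\ind\{G_i>t\},\qquad f(x)=\ind\{x_i=1\text{ for some }i\text{ with }s_i=1\}.
\]
Given the labels, all correlations are at least $1/4$, so $D(\Sigma)\le4$. The largest $\zeta_i$ in group $1$ is $t+o(1)$ in probability. Hence the test value equals $\ind\{Y_1>0\}$ with probability $1-o(1)$.

Let $A$ be the set of criteria with $\zeta_i>7t/8$ in the test profile. Consider the map that flips the labels $s_i$ for $i\in A$ and swaps $Y_1$ and $Y_2$ in the test profile. It preserves the joint law of the labels and of all the variables $Y$ and $\zeta$.

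Except with probability $2(N+1)d^{-1/64}+Nd^{1-49/32}=o(1)$, every $Y$ is at most $t/8$ and no training profile has $\zeta_i>7t/8$ for any $i\in A$. On this event, the training profiles vanish on $A$ and the test profile vanishes off $A$, both before and after the map. The map therefore changes neither the training data nor the test profile.

With probability $1-o(1)$, it does replace the test value $\ind\{Y_1>0\}$ by $\ind\{Y_2>0\}$. These differ with probability $1/3$. When they differ, the two squared errors of a common prediction sum to at least $1/2$. The average risk is therefore at least $1/12-o(1)$.\qed

\section{Supplementary material for Section~\ref{sec:algorithm}}\label{app:algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}
We take Theorem~\ref{thm:sparse} and the next lemma as given for now. Write $D=D(\Sigma)$.

\begin{lemma}\label{lem:smooth}
For every $f\in\Fiso$ and $\eta>0$, there is $h:\R^d\to[0,1]$ with a bounded continuous gradient such that $\E(f(x)-h(G))^2\le\eta$ and $\E\|\nabla h(G)\|_1^2\le D/\eta$.
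\end{lemma}

\noindent\textbf{Approximation.} Apply the lemma with $\eta=\sqrt{D/k}$ and then apply Theorem~\ref{thm:sparse}. We obtain a polynomial $p^*$ that is feasible for Algorithm~\ref{alg:main} and satisfies
\begin{equation}\label{eq:approx}
\E\big(f(x)-p^*(G)\big)^2\le C\sqrt{D/k}.
\end{equation}

\noindent\textbf{Normal scores.} Let $V=V(x)$ for a fresh profile $x$. Under imputation, $(x,V)$ has the same law as $(x,G)$, so \eqref{eq:approx} holds with $V$ in place of $G$.

For ranks, we also take expectations over the first $n$ profiles. Given $G_i$, the count defining $V_i$ is binomial with parameters $n$ and $\Phi(G_i)$. Thus $\|\Phi(V_i)-\Phi(G_i)\|_{L_4}\le Cn^{-1/2}$. Unconditionally, the count is uniform on $\{0,\dots,n\}$. This gives $\Prob(|V_i|>t)\le2\Prob(|G_i|>t)$, and so $\|V_i\|_{L_q}\le C\sqrt q$ for $q\ge1$.

The function $\Phi^{-1}$ is $Cn^{1/4}$-Lipschitz on $[n^{-1/4},1-n^{-1/4}]$. Both $\Phi(V_i)$ and $\Phi(G_i)$ lie in this interval except with probability $Cn^{-1/4}$. Using the $L_8$ bounds on the exceptional event, we get $\|V_i-G_i\|_{L_4}\le Cn^{-1/32}$. Replacing one factor of each monomial at a time and applying H\"older's inequality gives
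\begin{equation}\label{eq:rank}
\|p^*(V)-p^*(G)\|_{L_2}\le B(Ck)^kn^{-1/32}.
\end{equation}

\noindent\textbf{Estimation.} Condition on the first $n$ profiles. The pairs $(V,y)$ used in the fit are then independent and identically distributed, with $\E[y\mid x,V]=f(x)$ and $\E[y^2\mid x,V]\le2$. In particular, $\E(y-p(V))^2$ and $\E(f(x)-p(V))^2$ differ by a quantity that does not depend on $p$.

Consider the monomials in $V$ of degree at most $2k$, and the products of $y$ with monomials of degree at most $k$. There are $M\le2(d+1)^{2k}$ such functions. Let $\Delta$ be the largest absolute difference between the empirical and true mean of one of them. Up to a term that does not depend on $p$, the empirical and true losses of a feasible $p$ differ by at most $(B^2+2B)\Delta$. Averaging over all the data,
\[
\E\big(f(x)-\widehat p(V)\big)^2\le\E\big(f(x)-p^*(V)\big)^2+6B^2\,\E\Delta .
\]
Symmetrization and the maximal inequality for Rademacher sums \citep{blm} give
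\[
\E\Delta\le C\sqrt{\frac{\log(2M)\ \E\max\{1,\|V\|_\infty\}^{4k}}n}.
\]
Under imputation, the moment on the right is at most $(C(k+\log d))^{2k}$. For ranks, $\|V\|_\infty\le\sqrt{2\log(n+2)}$, so it is at most $(C\log n)^{2k}\le(Ck)^{2k}n^{1/2}$.

Thus $6B^2\E\Delta$ and the right side of \eqref{eq:rank} are both at most $(\log d)^{C'k\log k}N^{-1/32}$ for a universal $C'$. This is at most $1/k$ when the constant in the sample size condition is large enough. Finally, truncating to $[0,1]$ and averaging over $V$ given $x$ cannot increase the squared error.\qed

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\widetilde f=f\circ\psi$ and take $b$ from \eqref{eq:factor}. Define
\[
h_0(v)=\frac1\eta\int_0^\eta\widetilde f(v+tb)\,dt .
\]
For fixed $\xi$, the function $z\mapsto\widetilde f(zb+\xi)$ is non-decreasing with values in $[0,1]$. Shifting it by $t$ therefore changes it by at most $t$ in $L_1(\R)$. The density of $Z$ is at most $1/2$, so $\E|h_0(G)-\widetilde f(G)|\le\eta/2$.

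The function $h_0$ is isotonic and satisfies $h_0(v+tb)-h_0(v)\le t/\eta$ for $t\ge0$. Since every $b_i$ is positive, $h_0$ is Lipschitz. Convolving it with a narrow smooth bump gives a smooth function $h$ with the same properties and $\|h-h_0\|_\infty\le\eta/2$. As $|h-\widetilde f|\le1$, this proves the first claim.

Let $\partial_bh=\langle b,\nabla h\rangle\in[0,1/\eta]$. All partial derivatives of $h$ are non-negative, so $\|\nabla h\|_1\le\sqrt D\,\partial_bh$. Also $\int\partial_bh(zb+\xi)\,dz\le1$ for each $\xi$, which gives $\E\,\partial_bh(G)\le1$. Hence $\E\|\nabla h(G)\|_1^2\le D/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

\noindent\textbf{Gaussian preliminaries.} Write $G_i=\langle a_i,g\rangle$ for unit vectors $a_i$ and a standard Gaussian vector $g\in\R^d$. Let $\cH$ be the space of square-integrable functions of $g$, with norm $\|\cdot\|$. Let $\cH=\bigoplus_{j\ge0}\cH_j$ be its decomposition by Hermite degree, and write $F_j$ for the component of $F$ in $\cH_j$. The operator $\sL$ multiplies $\cH_j$ by $j$, and
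\[
\cI(F)=\langle F,\sL F\rangle=\E\|\nabla F(g)\|_2^2 .
\]
For a word $\alpha\in[d]^j$, the Wick monomial $W_\alpha$ is the projection of $G_{\alpha_1}\cdots G_{\alpha_j}$ onto $\cH_j$. We use the following standard facts \citep[Chapters 3--5]{janson}. In them, $z$ is an independent copy of $g$.
\begin{enumerate}
\item[(G1)] We have $\|W_\alpha\|^2\le j!$. Also, $W_\alpha$ is a polynomial in $G$ of degree $j$, with one term for each partial matching of $[j]$. Each term has a coefficient that is a signed product of entries of $\Sigma$. Hence $\|W_\alpha\|_{\coef}\le j!$.
\item[(G2)] The isometry $U:\cH\to\cH\otimes\cH$ given by $(UF)(g,z)=F((g+z)/\sqrt2)$ maps $\cH_j$ into $\bigoplus_i\cH_i\otimes\cH_{j-i}$. If the concatenated word $\alpha\beta$ has length $j$, then $U^*(W_\alpha\otimes W_\beta)=2^{-j/2}W_{\alpha\beta}$.
\item[(G3)] For $\theta\in(0,1)$, the restriction $F^{z,\theta}(g)=F(\sqrt\theta\,g+\sqrt{1-\theta}\,z)$ satisfies
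\[
\E_z\|(F^{z,\theta})_i\|^2=\sum_{j\ge i}\binom ji\theta^i(1-\theta)^{j-i}\|F_j\|^2 .
\]
In particular, $\E_z\cI(F^{z,\theta})=\theta\,\cI(F)$.
\item[(G4)] (Hypercontractivity.) For $\lambda\ge2$, we have $\|\lambda^{-\sL/2}F\|_{L_\lambda}\le\|F\|$.
\end{enumerate}
We also use two properties of the logarithm of bounded, positive, invertible operators. First, $A\preceq A'$ implies $\log A\preceq\log A'$. Second, $U^*(\log A)U\preceq\log(U^*AU)$ for any isometry $U$ \citep{hansen}.

\medskip
\noindent\textbf{An entropy for non-orthogonal monomials.} Fix the parameters
\[
\lambda=2\log_2d,\qquad \ell=\lceil2\log_2k\rceil,\qquad S=k\ell\log(4\lambda),\qquad\delta=e^{-S}.
\]
Write $[v]$ for the rank-one operator $\phi\mapsto\langle v,\phi\rangle v$. A \emph{weighting} $\mu$ consists of a probability distribution on $[d]^j$ for each $j\ge0$. It defines an operator $\rho_\mu$ on $\cH$, which acts on $\cH_j$ as
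\[
\delta\,\Id+(1-\delta)\sigma_{\mu,j},\qquad\text{where}\quad\sigma_{\mu,j}=\frac1{j!}\sum_{\alpha\in[d]^j}\mu_\alpha[W_\alpha].
\]
By (G1), $0\preceq\sigma_{\mu,j}\preceq\Id$. Therefore $0\preceq-\log\rho_\mu\preceq S\,\Id$, and $\rho_\mu$ is the identity on constants. Define
\[
\cE(F)=\inf_\mu\ \langle F,(-\log\rho_\mu)F\rangle .
\]
These quadratic forms are uniformly bounded and $\cH$ is separable. The infimum can thus be taken over a fixed countable family, so near-minimizers can be chosen measurably. The key step is the following lemma, which we prove at the end of this subsection.

\begin{lemma}\label{lem:halving}
If $\cI(F)<\infty$, then $\cE(F)\le2\,\E_z\,\cE(F^{z,1/2})+\log(4\lambda)\,\cI(F)$.
\end{lemma}

\noindent\textbf{Smoothing.} Let $\overline F(g)=h(G)$. Since $\nabla\overline F=\sum_i\partial_ih(G)\,a_i$, we have $\cI(\overline F)\le I$. Set $F=e^{-\sL/k}\overline F$. The inequalities $(1-e^{-j/k})^2\le j/k$ and $je^{-2j/k}\le k$ give
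\begin{equation}\label{eq:smoothed}
\|F-\overline F\|^2\le I/k,\qquad\cI(F)\le I,\qquad\sum_jj^2\|F_j\|^2\le kI .
\end{equation}
By Mehler's formula, $F(g)=h_1(G)$ with $h_1(v)=\E\,h(e^{-1/k}v+\sqrt{1-e^{-2/k}}\,G)$. Jensen's inequality gives $\E\|\nabla h_1(G)\|_1^2\le I$.

\medskip
\noindent\textbf{Bounding the entropy.} Let $\theta=2^{-\ell}\le k^{-2}$. Restricting $i$ times with parameter $1/2$ has the same law as restricting once with parameter $2^{-i}$. Apply Lemma~\ref{lem:halving} a total of $\ell$ times. By (G3), each doubling of the prefactor is offset by a halving of the average of $\cI$. Hence
\begin{equation}\label{eq:iterate}
\cE(F)\le\theta^{-1}\,\E_z\,\cE(F^{z,\theta})+\ell\log(4\lambda)\,I .
\end{equation}
We bound $\cE(F^{z,\theta})$ one degree at a time. Degree zero contributes nothing.

By Gaussian integration by parts, the component of degree one is $v=\sqrt\theta\sum_i\gamma_iG_i$. Here $\gamma=\gamma(z)$ is the conditional mean of $\nabla h_1$ given $z$, so $\E_z\|\gamma\|_1^2\le I$. If $\gamma\ne0$, choose $\mu_i=|\gamma_i|/\|\gamma\|_1$. By Cauchy--Schwarz, on $\cH_1$ we have
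\[
[v]\preceq\theta\|\gamma\|_1^2\,\sigma_{\mu,1}\preceq2\theta\|\gamma\|_1^2\,\rho_\mu ,
\]
which means that $\langle v,\rho_\mu^{-1}v\rangle\le2\theta\|\gamma\|_1^2$. Since $-\log t\le1/(2t)$ for $t>0$, degree one contributes at most $\theta I$ on average.

On higher degrees we use $-\log\rho_\mu\preceq S\,\Id$. A binomial variable with parameters $j$ and $\theta$ is at least $2$ with probability at most $j^2\theta^2$. By (G3) and \eqref{eq:smoothed}, these degrees contribute at most $S\theta^2kI$ on average. Substituting in \eqref{eq:iterate} and using $S\ge k$,
\[
\cE(F)\le I+S\theta kI+SI/k\le3SI/k .
\]

\noindent\textbf{From entropy to a polynomial.} Choose $\mu$ with $\langle F,(-\log\rho_\mu)F\rangle\le(3I+1)S/k$. Let $F'$ be the projection of $F$ onto the eigenvectors of $\rho_\mu$ in $\cH_0,\dots,\cH_k$ with eigenvalue at least $e^{-S/2}$. Markov's inequality, applied to $-\log\rho_\mu$ and to $\sL$, gives
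\[
\|F-F'\|^2\le(6I+2)/k+I/k .
\]
Let $\phi=\rho_\mu^{-1}F'$. Since $\|F\|\le1$, we have $\|\phi\|\le e^{S/2}$. Define $p$ by
\[
p(G)=F'-\delta\phi=(1-\delta)\sum_{j\le k}\ \sum_{\alpha\in[d]^j}\frac{\mu_\alpha\langle W_\alpha,\phi\rangle}{j!}\,W_\alpha .
\]
By (G1), $p$ has degree at most $k$, and
\[
\|p\|_{\coef}\le\sum_{j\le k}\sqrt{j!}\,e^{S/2}\le(\log d)^{C_0k\log k}.
\]
Finally, $\|\delta\phi\|^2\le e^{-S}\le1/k$. Adding the three errors gives $\|\overline F-p(G)\|^2\le3(8I+3)/k\le24(I+1)/k$.\qed

\begin{proof}[Proof of Lemma~\ref{lem:halving}]
Let $\Psi=UF$, so that $\Psi(\cdot,z)=F^{z,1/2}$. Fix $\eps>0$. For each $z$, measurably choose a weighting $\mu(z)$ that is within $\eps$ of optimal for $F^{z,1/2}$. Let $T$ be the operator on $\cH\otimes\cH$ that applies $\rho_{\mu(z)}$ to the first variable when the second variable equals $z$. Then $\delta\,\Id\preceq T\preceq\Id$ and
\begin{equation}\label{eq:fibre}
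\langle\Psi,(-\log T)\Psi\rangle\le\E_z\,\cE(F^{z,1/2})+\eps .
\end{equation}

\textbf{Step 1: one weighting for all $z$.} Let $M_\alpha$ denote multiplication by $\mu_\alpha(z)$. On $\cH_j\otimes\cH$,
\[
T=\delta\,\Id+\frac{1-\delta}{j!}\sum_{\alpha\in[d]^j}[W_\alpha]\otimes M_\alpha .
\]
Let $Q=\lambda^{-\sL/2}$, and define $q$ by $1/q+2/\lambda=1$. H\"older's inequality and (G4) give
\[
\langle Q\phi,M_\alpha Q\phi\rangle\le\|\mu_\alpha\|_{L_q}\|Q\phi\|_{L_\lambda}^2\le\|\mu_\alpha\|_{L_q}\|\phi\|^2 ,
\]
so $QM_\alpha Q\preceq\|\mu_\alpha\|_{L_q}\Id$. Another application of H\"older's inequality gives
\[
\sum_{\alpha\in[d]^j}\|\mu_\alpha\|_{L_q}\le d^{2j/\lambda}\Big(\E_z\sum_{\alpha\in[d]^j}\mu_\alpha(z)^q\Big)^{1/q}\le2^j .
\]
There is therefore a weighting $\bar\mu$ with $\bar\mu_\alpha\ge2^{-j}\|\mu_\alpha\|_{L_q}$ for all $j$ and all $\alpha\in[d]^j$. Write $\bar\rho=\rho_{\bar\mu}$. Since $Q^2\preceq\Id$, we have shown that
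\[
(\Id\otimes Q)\,T\,(\Id\otimes Q)\preceq2^j\,\bar\rho\otimes\Id\qquad\text{on }\cH_j\otimes\cH .
\]
Define the bounded positive operator $A=(2^{-\sL}\bar\rho^{-1})\otimes\lambda^{-\sL}$. The last display says that $\|T^{1/2}A^{1/2}\|\le1$. Taking adjoints gives $A\preceq T^{-1}$. Thus $\log(A+t\,\Id)\preceq\log(T^{-1}+t\,\Id)$ for every $t>0$. Letting $t\to0$ yields $\langle\Psi,(\log A)\Psi\rangle\le\langle\Psi,(-\log T)\Psi\rangle$.

The factors of $A$ commute, so
\[
\log A=(-\log\bar\rho)\otimes\Id-(\log2)\,\sL\otimes\Id-(\log\lambda)\,\Id\otimes\sL .
\]
By (G3), the forms $\sL\otimes\Id$ and $\Id\otimes\sL$ both take the value $\cI(F)/2$ at $\Psi$. Combining this with \eqref{eq:fibre},
\begin{equation}\label{eq:oneside}
\langle\Psi,((-\log\bar\rho)\otimes\Id)\Psi\rangle\le\E_z\,\cE(F^{z,1/2})+\eps+\tfrac12\log(2\lambda)\,\cI(F).
\end{equation}

\textbf{Step 2: symmetry.} The function $\Psi$ is symmetric in its two variables, and $\log(\bar\rho\otimes\bar\rho)=\log\bar\rho\otimes\Id+\Id\otimes\log\bar\rho$. Hence $\langle\Psi,-\log(\bar\rho\otimes\bar\rho)\Psi\rangle$ is twice the left side of \eqref{eq:oneside}.

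\textbf{Step 3: merging the halves.} For a word $\omega$ of length $j$, let
\[
\mu'_\omega=\sum_{\alpha\beta=\omega}2^{-j}\binom j{|\alpha|}\bar\mu_\alpha\bar\mu_\beta ,
\]
where $|\alpha|$ is the length of $\alpha$. This is a weighting, by the binomial theorem. On $\cH_i\otimes\cH_{j-i}$ we have
\[
\bar\rho\otimes\bar\rho\preceq2\delta\,\Id+(1-\delta)\,\sigma_{\bar\mu,i}\otimes\sigma_{\bar\mu,j-i}.
\]
By (G2), $U^*[W_\alpha\otimes W_\beta]U=2^{-j}[W_{\alpha\beta}]$. Summing over $i$ gives
\[
U^*(\bar\rho\otimes\bar\rho)U\preceq2\delta\,\Id+(1-\delta)\sigma_{\mu',j}\preceq2\rho_{\mu'}\qquad\text{on }\cH_j,\ j\ge1 .
\]
On $\cH_0$, both $U^*(\bar\rho\otimes\bar\rho)U$ and $\rho_{\mu'}$ are the identity. The two properties of the logarithm now give
\[
\cE(F)\le\langle F,(-\log\rho_{\mu'})F\rangle\le\langle\Psi,-\log(\bar\rho\otimes\bar\rho)\Psi\rangle+(\log2)\sum_{j\ge1}\|F_j\|^2 .
\]
The last sum is at most $\cI(F)$. Applying Step 2 and \eqref{eq:oneside}, and letting $\eps\to0$, proves the lemma.
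\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:junta}}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $C\ge2$ be the constant in Theorem~\ref{thm:main} and take $k=\lfloor\tau/(C\log\tau)\rfloor$. If $k\ge2$, then $Ck\log k\le\tau$, and the theorem gives the upper bound. Otherwise $\tau/\log\tau$ is bounded by a constant, and the bound holds because the minimax risk is at most one. The lower bound is Theorem~\ref{thm:lower}.

For the last claim, the upper bound tends to zero when $\tau\to\infty$. Suppose instead that $\tau$ stays bounded along a subsequence. The minimax risk is non-increasing in $N$, so we may assume $\tau\ge2$ there. For large $d$ we have $N\le d$, and Theorem~\ref{thm:lower} keeps the risk away from zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:junta}]
We apply Maurey's sampling argument to the polynomial $p^*$ in \eqref{eq:approx}. Draw $M=\lceil kB^2(2k)^k\rceil$ of its monomials independently, with probabilities proportional to the absolute values of their coefficients. Multiply each by $\|p^*\|_{\coef}$ and by the sign of its coefficient, and average. The result is an unbiased estimate of $p^*$.

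Every monomial in $G$ of degree at most $k$ has second moment at most $(2k)^k$. The expected squared distance from $p^*(G)$ is therefore at most $B^2(2k)^k/M\le1/k$, and some outcome attains this bound. That outcome involves a set $J$ of at most $kM\le(\log d)^{Ck\log k}$ criteria. The conditional expectation given $G_J$ approximates $f(x)$ at least as well.
\end{proof}

\end{document}
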